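# ANCHORS FIRST: A SHORT IDENTIFIABILITY PROOF FOR INCIDENCE-STRUCTURED SPATIAL FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Incidence-structured spatial factors connect latent time series to observed sites through the units of a hypergraph. Anonymous (2027) proved that anchor and bridge sites identify these latents up to permutation, scaling and translation, even when every site has its own unknown smooth invertible observation map. That proof rests on a general affine reduction, obtained from Jacobian eigenspaces and a second differentiation. We give a direct proof with no auxiliary lemma and no derivative. The anchors match the latents of two equivalent models coordinate by coordinate. One bridge per mode then produces Cauchy's equation, which makes the matching affine. The argument needs only continuous invertible observation maps and a mode co-occurrence graph without isolated vertices. Given anchors, the latter condition is also necessary. The same calculation reproves the affine reduction and the identification step in the separation of an incidence from its pairwise operator.

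## 1 INTRODUCTION

Spatial measurements are often modeled as many noisy views of a few latent time series. A causal graph on those series is interpretable only when the data determine the series themselves. Anonymous (2027) obtains such a guarantee from known memberships among the sites. Each membership unit feeds at most one latent mode. An *anchor* is a site that lies in a single unit, and a *bridge* is a site shared by units of different modes. Theorem 1 of that paper states that anchors for all modes, together with bridges that connect the modes, identify the latents up to permutation, scaling and translation.

The original proof, which is the only one known to us, has five stages. It removes the noise and constructs a $C^2$ diffeomorphism between the two latent spaces. It shows that the factor is indecomposable. It then proves that the diffeomorphism is affine, by decomposing a quotient of Jacobians into eigenspaces and differentiating once more. Finally it compares the anchor rows of the two models to show that the linear part is monomial.

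We compare the anchor rows first. They give an explicit formula for the change of latent coordinates, in which every output depends on one input. What remains is a question about functions of one real variable, and evaluating a bridge at four points answers it. This paper contributes:

- A three-step proof of the anchor and bridge theorem, under weaker hypotheses and with the same conclusion (Section 5; Appendix A);
- A converse, which shows that the weakened bridge condition is exact for anchored factors (Section 5; Appendix A);
- Derivative-free proofs of the separation theorem and the affine reduction of the original paper, neither of which our main proof uses (Section 5.1; Appendix B).

## 2 RELATED WORK

**Anchors and identifiability.** The model, the original forms of Theorems 1 to 3 and the six-site example are due to Anonymous (2027), whose theorem numbers we keep. So is the observation that an anchor row has at most one nonzero entry in every competing model. Moran et al. (2022) and Moran & Krishnan (2026) use two anchor features per latent to identify nonlinear factor models up to permutation and coordinate-wise maps. Brouillard et al. (2024) reach that equivalence class when every observed variable has at most one latent parent. Our anchor step applies this idea. Our noise step is the standard deconvolution of Khemakhem et al. (2020), which the original proof also uses.

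**Post-nonlinear mixtures.** Babaie-Zadeh et al. (2002) remove sensor nonlinearities using the shape of the support of two bounded sources. Yang et al. (2019) use a functional equation on the simplex, under differentiability and convexity assumptions. Lyu & Fu (2022) turn linear relations among the rows of the mixing matrix into functional equations, and our identities (6) and (7) are of this type. They solve these equations with second derivatives and a Kruskal rank bound. Their theorem concerns generic mixing matrices, so it does not cover the sparse factors studied here.

**Functional equations.** It is classical that a continuous $h$ is affine whenever $h(x+x')$ is a function of $x$ plus a function of $x'$. This is Pexider's equation, which reduces to Cauchy's (Aczél, 1966). It underlies the uniqueness of additive representations (Aczél et al., 1970; Lundberg, 1970). We include its short proof where we need it. Our contribution is to notice that a bridge site, written in anchor coordinates, is an instance of this equation.

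## 3 PROBLEM SETUP

**Incidence structure.** Fix a hypergraph with a set $V$ of $L$ sites and a set $E$ of $M$ units, in which every site lies in some unit. Let $H\in\{0,1\}^{L\times M}$ be its incidence matrix and $w$ its vector of positive unit weights. Put $W=\mathrm{diag}(w)$ and $\bar H=\mathrm{diag}(Hw)^{-1}HW$.

**Observations and generative model.** A parameter set $\theta=(F,g,P_Z)$ consists of a factor $F\in\mathbb R^{L\times D}$ with rows $F_v^\top$, maps $g_v:\mathbb R\to\mathbb R$, and the law $P_Z$ of a sequence $Z^{(1:T)}$ in $\mathbb R^D$. It generates

$$X_v^{(t)}=g_v\big(F_v^\top Z^{(t)}\big)+\varepsilon_v^{(t)},\qquad v\in V,\ t\in[T].\tag{1}$$

The latents may be dependent across modes and times, and no form is imposed on their dynamics.

**Standing assumptions and identifiability target.** Every parameter set considered below satisfies the following.

- (A0) All models share one noise law. The noise coordinates are independent of each other and of $Z$, and their characteristic functions vanish only on null sets.
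- (A1′) Every $g_v$ is a homeomorphism of $\mathbb R$ onto $\mathbb R$.
- (A2) $F$ has rank $D$.
- (A3) Every $Z^{(t)}$ has support $\mathbb R^D$.

The original assumption (A1) asks for $C^2$ diffeomorphisms of $\mathbb R$ and so implies (A1′). Call $\theta$ and $\hat\theta=(\hat F,\hat g,P_{\hat Z})$ *observationally equivalent* if they give $X^{(1:T)}$ the same law. The goal is to deduce

$$Z^{(1:T)}\overset d=\big(J_0\hat Z^{(t)}+z_0\big)_{t\in[T]}\tag{2}$$

with $z_0\in\mathbb R^D$ and $J_0$ *monomial*, that is, with exactly one nonzero entry in each row and column.

**Notation.** Each $h_v=g_v^{-1}\circ\hat g_v$ is a homeomorphism of $\mathbb R$, and $h$ applies $h_v$ to coordinate $v$. For a set $S$ of sites, $F_S$, $\hat F_S$ and $h_S$ keep the rows or coordinates in $S$.

## 4 INCIDENCE-STRUCTURED SPATIAL FACTORS

**Definition 1** (Atom class; Anonymous, 2027)**.** A matrix $F$ of rank $D$ belongs to $\mathcal M_{\rm atom}$ if

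$$F=\bar HA,\qquad A_{ed}=\alpha_e\mathbf 1[\sigma(e)=d],\tag{3}$$

for amplitudes $\alpha_e>0$ and an assignment $\sigma:E\to\{0,1,\dots,D\}$ that takes every value in $[D]$. Units with $\sigma(e)=0$ are unused.

All terms in (3) are nonnegative, so $F_{vd}\ne0$ exactly when $v$ lies in a unit assigned to $d$. The *mode co-occurrence graph* joins two distinct modes $d,k$ if $F_{vd}F_{vk}\ne0$ for some site $v$.

## 5 IDENTIFIABILITY

Appendices A and B contain the complete proofs.

**Anchor and bridge conditions.** Both conditions concern the true model only.

**Theorem 1** (Anchors and bridges)**.** *Let $\theta$ and $\hat\theta$ be observationally equivalent, with factors in $\mathcal M_{\rm atom}$. Suppose that $\theta$ satisfies:*

*(C1)* Anchor. *Each mode is assigned a unit containing a site that lies in no other unit.*

*(C2′)* Bridge. *No mode is isolated in the co-occurrence graph.*

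*Then (2) holds with $J_0$ monomial.*

The original theorem assumes (A1), (C1), $D\ge2$ and a connected co-occurrence graph. A connected graph with at least two vertices has no isolated vertex, so Theorem 1 contains the original statement in full.

Three sites already show the mechanism. Let the true signals be $z_1$, $z_2$ and $z_1+z_2$, and let the competing signals be $y_1$, $y_2$ and $py_1+qy_2$. The third true signal is the sum of the first two, which forces

$$h_3(py_1+qy_2)=h_1(y_1)+h_2(y_2).$$

This is Pexider's equation, so all three maps are affine. The general proof finds such a triple for each mode and holds the other coordinates at zero.

**Necessity of bridges.** Given (C1), and with latent laws restricted only by (A3), condition (C2′) characterizes identifiability.

**Proposition 1** (Isolated modes)**.** *Let $\theta$ have a factor in $\mathcal M_{\rm atom}$ with an isolated mode. Then some observationally equivalent $\hat\theta$ with the same factor violates (2) for every monomial $J_0$ and every $z_0$. If $\theta$ satisfies (A1), then $\hat\theta$ can be chosen to satisfy it too.*

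### 5.1 IDENTIFICATION WITHOUT ANCHORS

The pairwise operator of an incidence is $A_{\rm ce}=HW\mathrm{diag}(\delta)^{-1}H^\top$, where $\delta$ lists the unit sizes. Anonymous (2027) compares two incidences on the sites $0,\dots,5$,

$$E_A=\{012,034,135,245\},\qquad E_B=\{013,024,125,345\},$$

with all weights equal to one, $D=4$ and factors in $\mathcal M_{\rm atom}$. Neither has an anchor.

**Theorem 2** (Separation from the pairwise operator)**.** *On either incidence, observational equivalence implies (2) with $J_0$ monomial. The two incidences have the same $A_{\rm ce}$, degrees and unit sizes. Yet a model on $E_A$ and a model on $E_B$ can be observationally equivalent while (2) fails for every monomial $J_0$ and every $z_0$.*

For a general factor, any $D$ independent rows can take the place of the anchors, at the price of monomiality. As in the original paper, $F$ is *decomposable* if its nonzero rows can be divided into two nonempty groups whose spans intersect trivially.

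**Theorem 3** (Affine reduction)**.** *Let $\theta$ and $\hat\theta$ be observationally equivalent, with $D\ge2$ and $F$ indecomposable. Then there are an invertible $J_0$ and a vector $z_0$ such that (2) holds and $h(\hat Fz)=F(J_0z+z_0)$ for all $z$. Every $h_v$ with $F_v\neq0$ is affine with a slope $c_v\ne0$. Setting $c_v=1$ on zero rows, $\hat F=\mathrm{diag}(c)^{-1}FJ_0$.*

## 6 CONCLUSION

Anchors and bridges do separate jobs. Anchors prevent the latent coordinates from mixing, and a single bridge prevents a coordinate from being distorted nonlinearly. Used in that order, they identify the latents without smoothness of the observation maps or connectivity of the modes. Like the original theorem, the result is a population statement for unsmoothed factors with a shared noise law.

## A PROOFS

**Proof of Theorem 1.**

*Step 1: noise.* In each model, the characteristic function of $X^{(1:T)}$ is that of the noiseless signal times that of the noise. By (A0), the second factor is shared and nonzero almost everywhere. The first factors therefore agree almost everywhere, and by continuity everywhere. So the noiseless signals have the same law, and applying $g_v^{-1}$ at each site gives

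$$\big(FZ^{(t)}\big)_t\overset d=\big(h(\hat F\hat Z^{(t)})\big)_t.\tag{4}$$

*Step 2: anchors.* Number the sites so that site $d$ is an anchor of mode $d$, and let $S=[D]$. If $e$ is the only unit containing site $d$, then row $d$ of $F$ is row $e$ of $A$, and row $d$ of $\hat F$ is row $e$ of $\hat A$. Hence $F_S$ is diagonal and invertible, and every row of $\hat F_S$ has at most one nonzero entry. The rows $S$ of (4) give

$$Z^{(1:T)}\overset d=\big(F_S^{-1}h_S(\hat F_S\hat Z^{(t)})\big)_t.\tag{5}$$

Since $Z^{(1)}$ has full support and $F_S^{-1}h_S$ is a homeomorphism of $\mathbb R^D$, the vector $\hat F_S\hat Z^{(1)}$ has full support. Thus $\hat F_S$ is invertible, and therefore monomial. It remains to show that $h_1,\dots,h_D$ are affine.

*Step 3: bridges.* For any site $v$, write $F_v^\top=b^\top F_S$ and $\hat F_v^\top=\hat b^\top\hat F_S$. The vector $u=FZ^{(1)}$ satisfies $u_v=\sum_{j\in S}b_ju_j$. By (4), so does $h(\hat F\hat Z^{(1)})$ almost surely. In other words,

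$$h_v(\hat b^\top y)=\sum_{j\in S}b_j\,h_j(y_j)\tag{6}$$

holds almost surely at $y=\hat F_S\hat Z^{(1)}$. By full support and continuity, it holds for all $y\in\mathbb R^D$.

Fix a mode $d$. Since $b_j=F_{vj}/F_{jj}$, condition (C2′) supplies a site $v$ and a mode $k\ne d$ with $b_db_k\ne0$. The right side of (6) then varies with both $y_d$ and $y_k$, so $\hat b_d\hat b_k\ne0$. Put $y_d=x/\hat b_d$ and $y_k=x'/\hat b_k$, and set the other coordinates to zero. Now (6) expresses $h_v(x+x')$ as a function of $x$ plus a function of $x'$. Comparing the points $(x,x')$, $(0,0)$, $(x,0)$ and $(0,x')$ gives

$$h_v(x+x')+h_v(0)=h_v(x)+h_v(x').$$

So $f=h_v-h_v(0)$ is additive. Then $f(x)=xf(1)$ for rational $x$, and by continuity for real $x$. Thus $h_v$ is affine. Restricting (6) to the $d$-th axis and dividing by $b_d$ shows that $h_d$ is affine.

Hence $h_S(y)=C_Sy+h_S(0)$ with $C_S$ diagonal, and $C_S$ is invertible because $h_S$ is injective. Equation (5) is now (2), with the monomial matrix $J_0=F_S^{-1}C_S\hat F_S$ and $z_0=F_S^{-1}h_S(0)$. □

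**Proof of Proposition 1.** Let mode $d$ be isolated, so that any site with $F_{vd}\ne0$ loads on $d$ alone. For $\lambda>0$, the map $\psi_\lambda(s)=s+\lambda e^s$ is a smooth increasing diffeomorphism of $\mathbb R$. Set $\hat Z_d^{(t)}=\psi_\lambda(Z_d^{(t)})$, and at each site with $F_{vd}\ne0$ set

$$\hat g_v(y)=g_v\big(F_{vd}\,\psi_\lambda^{-1}(y/F_{vd})\big).$$

Leave everything else unchanged. This preserves the observations and the standing assumptions, and also (A1) when it holds.

Choose levels $p_1<p_2<p_3$ at which $Z_d^{(1)}$ has distinct quantiles $q_1<q_2<q_3$. For a variable with quantile function $Q$, the ratio $(Q(p_3)-Q(p_2))/(Q(p_2)-Q(p_1))$, when defined, is invariant under increasing affine maps. If (2) holds with $J_0$ monomial, then $\hat Z_d^{(1)}$ is in law an increasing affine image of one of the $2D$ variables $\pm Z_k^{(1)}$. Its ratio then lies in a finite set that does not depend on $\lambda$. But this ratio equals

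$$\frac{q_3-q_2+\lambda(e^{q_3}-e^{q_2})}{q_2-q_1+\lambda(e^{q_2}-e^{q_1})},$$

which is strictly increasing in $\lambda$ because the exponential is strictly convex. All but finitely many $\lambda$ therefore give the required $\hat\theta$. □

## B PROOFS WITHOUT ANCHORS

Step 1 above uses only (A0) and (A1′), so (4) holds for every observationally equivalent pair.

### B.1 THE SIX-SITE INCIDENCES

**Proof of Theorem 2.** Fix either incidence. With four units and four modes, $F=HA/2$ for a monomial $A$, and likewise for $\hat F$. Absorbing $A/2$ and $\hat A/2$ into the latents, we may take $F=\hat F=H$ in (4). Each site lies in two units, and each pair of units shares one site. We therefore label the sites by unordered pairs $ij$, so that $(Hy)_{ij}=y_i+y_j$.

For $\{i,j,k,l\}=[4]$, every vector $u=Hy$ satisfies $u_{ij}+u_{kl}=u_{ik}+u_{jl}$. By (4), full support and continuity,

$$h_{ij}(y_i+y_j)+h_{kl}(y_k+y_l)=h_{ik}(y_i+y_k)+h_{jl}(y_j+y_l)\qquad\text{for all }y.\tag{7}$$

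Set $y_j=x'$ and $y_k=0$, and subtract the case $y_i=0$ from the case $y_i=x$. With $f_{ij}=h_{ij}-h_{ij}(0)$, this gives

$$f_{ij}(x+x')-f_{ij}(x')=f_{ik}(x).$$

Taking $x'=0$ gives $f_{ij}=f_{ik}$ for all distinct $i,j,k$, so the six functions coincide. The common function is then additive, continuous and injective, and so equals $x\mapsto cx$ with $c\ne0$. Applying a left inverse of $H$ to (4) yields (2) with $J_0=cI$. Undoing the two monomial changes of coordinates proves the first claim.

For the remaining claims we verify the example of Anonymous (2027). Let $a=(1,-1,-1,1)^\top$ and $O=I-\frac12aa^\top$, so that $O=O^\top=O^{-1}$. The incidence matrices $H_A$ and $H_B$ differ by exchanging the rows $(1,0,0,1)$ and $(0,1,1,0)$. The reflection $O$ exchanges these two vectors and fixes the other four rows, so $H_B=H_AO$. Both incidences have degrees $2$ and unit sizes $3$, and their pairwise operators $H_AH_A^\top/3$ and $H_BH_B^\top/3$ agree.

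Use the factors $H_A/2$ and $H_B/2$ with identity observation maps. Draw $Z_A^{(t)}$ independently from $\mathcal N(0,\mathrm{diag}(1,2,3,5))$ and set $Z_B^{(t)}=OZ_A^{(t)}$. Then $H_BZ_B^{(t)}=H_AZ_A^{(t)}$, so the observed laws agree. The first two coordinates of $Z_B^{(t)}$ have covariance $(1+2-3-5)/4\ne0$, whereas every monomial affine image of $Z_A^{(t)}$ has uncorrelated coordinates. □

### B.2 GENERAL FACTORS

**Proof of Theorem 3.** By (A2), we can number the sites so that $F_S$ is invertible for $S=[D]$. Invertibility of $F_S$ is all that Appendix A used about $S$ to obtain (5), the invertibility of $\hat F_S$, and (6) at every site. These three facts therefore hold here.

Fix $d\in S$, and suppose that no site has $b_db_k\ne0$ for any $k\ne d$. Then each nonzero row of $F$ is a multiple of row $d$ or lies in the span of the other rows in $S$. Since $D\ge2$, this decomposes $F$, a contradiction. So such a site exists, and the four-point calculation of Step 3 shows that $h_d$ is affine.

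Thus $F_S^{-1}h_S(\hat F_Sz)=J_0z+z_0$ with $J_0$ invertible, and (5) gives (2). At $y=\hat F_Sz$, identity (6) reads

$$h_v(\hat F_v^\top z)=F_v^\top(J_0z+z_0).$$

If $F_v\ne0$, the right side is a nonconstant affine function of $z$. Hence $\hat F_v\ne0$, the map $h_v$ is affine with a slope $c_v\ne0$, and $c_v\hat F_v^\top=F_v^\top J_0$. If $F_v=0$, injectivity of $h_v$ forces $\hat F_v=0$, and the same equation holds with $c_v=1$. □
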